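\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Sadj}{\hat S^{\mathrm{adj}}_i}
\newcommand{\Sun}{\hat S^{\circ}_i}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{The Adjusted Ersatz Discrepancy under Latin Hypercube and Scrambled Sobol' Designs: Limits and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adjusted ersatz of Lo Piano et al.\ (2026) measures the influence of a model input by counting empty cells in a rank plot. Its limit is known for simple random samples under a regularity condition on the copula, and a theory for scrambled nets was left open. We extend the limit theorem to the designs used in practice. Under simple random, Latin hypercube and maximin Latin hypercube sampling it holds for every measurable model, with exponentially small deviation probabilities. Under nested scrambling of Sobol', Faure, Niederreiter or Halton points it holds whenever no other input has an atom in its conditional law given the input under study and the output. For piecewise smooth models this is a condition on the partial derivatives. If the output is also continuous and the copula density square integrable, the condition is necessary for the limit to hold at every grid resolution. We then prove the limit under the linear scrambling of Sobol' points implemented in SciPy, for piecewise smooth models with two other active inputs. Two counterexamples show that the unfilled statistic may have no limit, and that the two scrambles may disagree on a non-smooth model.
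\end{abstract}
\end{frontmatter}

\section{Introduction}

Global sensitivity analysis asks which inputs of a model drive the uncertainty of its output. When only a fixed sample of runs is available, the answer can be sought in the scatterplots of the output against each input. \citet{puy2024} proposed to cover such a plot with about as many cells as points and to count the occupied ones.

\citet{lopiano2026} added a rank transformation of the output and a fill of isolated empty cells. Their Theorem~1 identifies the limits of the statistics with and without the fill, and they show that the first limit is close to the measure $\delta$ of \citet{borgonovo2007}. The theorem assumes simple random sampling (SRS) and a regular copula. For Latin hypercube sampling (LHS) they obtain the limit under independence. For scrambled Sobol' points, the design of their main experiments, they observe that the value under independence varies with the model, and they list a limit theory as an open problem.

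Two other lines of work are close. \citet{yang2025} study the area left uncovered by small squares centred at the points of a rank plot. For independent observations with an arbitrary joint law, they prove that it converges in probability to the limit of the unfilled ersatz, and they give concentration inequalities. The SRS case of our Theorem~\ref{thm:lhs} is a counterpart of their result. For scrambled nets, \citet{owen1997} computed the variance of averages and \citet{wiart2021} the joint density of pairs of points. \citet{suzuki2026} studied minimum distances by conditioning on leading digits, a device that we also use, and found that nested and linear scrambling behave differently.

These results do not give the probability that a cell is empty under a dependent design. That probability involves correlations of all orders. Moreover, a cell corresponds to a thin curved subset of the input space, which the ranks make dependent on the whole sample.

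We make four contributions.
\begin{enumerate}[label=\roman*),leftmargin=*,itemsep=0pt]
\item We remove the regularity condition under SRS, and prove the same limits for every model under plain and maximin LHS (Theorem~\ref{thm:lhs}).
\item Under nested scrambling, we bound the asymptotic error for every model by a quantity $\pi_i$, which vanishes for most models of interest (Theorem~\ref{thm:nested}).
\item We prove a converse: for piecewise smooth models with $\pi_i>0$, the limits fail on fine grids (Theorem~\ref{thm:converse}).
\item We prove the limits for linearly scrambled Sobol' points (Theorem~\ref{thm:linear}), and show that they can fail there without smoothness (Proposition~\ref{prop:examples}).
\end{enumerate}

Section~\ref{methods} defines the statistics and the designs and states the theorems. Section~\ref{results} applies them to benchmark functions and gives the counterexamples, and Section~\ref{disc} concludes. The proofs are in the Appendix.

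\section{Methods}\label{methods}

\subsection{Notation and the two statistics}

Let $Y=f(\bm X)$, where $f$ is Borel and $\bm X$ is uniform on $[0,1)^k$, $k\ge2$. Let $F$ be the distribution function of $Y$, and fix an input $i$. To handle ties we work on $\Omega=[0,1)^k\times[0,1]$, with points $z=(\bm x,w)$ and Lebesgue measure $\mu$, and put
\[
U=x_i,\qquad V=F(Y-)+w\{F(Y)-F(Y-)\}.
\]
Then $V$ is uniform and $Y=F^{-1}(V)$ almost surely \citep{ruschendorf2009}. The law of $(U,V)$ is the copula of $(X_i,Y)$. Its absolutely continuous part has density $c$, and its singular part is carried by a Borel null set $\Sigma$. We write $\Omega_a=\{(U,V)\notin\Sigma\}$.

A design consists of points $\bm x^{(1)},\dots,\bm x^{(N)}$. We put $z_p=(\bm x^{(p)},w_p)$, with $w_p$ independent and uniform, and let $R_p$ be the rank of $V_p=V(z_p)$. Thus ties are broken at random unless we say otherwise. Point $p$ is placed in row $\max\{1,\lceil sx_i^{(p)}\rceil\}$ and column $\max\{1,\lceil s(R_p-1)/N\rceil\}$ of an $s\times s$ grid. The statistic $\Sun$ is the fraction of empty cells. The adjusted ersatz $\Sadj$ is the fraction of cells that are empty and have less than a share $\theta_f\in(0,1]$ of their adjacent cells occupied, diagonal ones included.

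Throughout, $N\to\infty$ and $N/s^2\to\lambda\in(0,\infty)$. The limits found by \citet{lopiano2026} are
\[
\Phi_\lambda=\iint e^{-\lambda c},\qquad \Psi_\lambda=\iint h_\lambda(c),\qquad
h_\lambda(t)=e^{-\lambda t}\Pr[\mathrm{Bin}(8,1-e^{-\lambda t})<8\theta_f].
\]
We write $(\hat S,S_\infty)$ for either $(\Sun,\Phi_\lambda)$ or $(\Sadj,\Psi_\lambda)$.

\subsection{Sampling designs}

Under LHS \citep{mckay1979}, each axis is cut into $N$ equal strata. These are assigned to the points by $k$ independent uniform permutations, and the positions within strata are independent and uniform. As in \citet{lopiano2026}, maximin LHS keeps the best of a fixed number of such samples.

For quasi-random designs, coordinate $j$ is written in a base $q_j\ge2$. An \emph{elementary box} is obtained by prescribing some number of leading digits in each coordinate. We call a family of point sets \emph{balanced} if there is a constant $\tau\ge1$ such that, for the set of size $N$ and every elementary box $E$, the number $\#E$ of points in $E$ satisfies
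\begin{gather}
\big|\#E-N|E|\big|\le\tau,\label{B1}\\
\#E\le1\quad\text{if }|E|<1/(\tau N).\label{B2}
\end{gather}
All $(0,m,k)$-nets and all initial segments of the Halton sequence are balanced with $\tau=1$.

The initial segments of the Sobol', Faure and Niederreiter sequences are balanced too. Such a sequence, in base $q_0$, is built from polynomials of degrees $e_1,\dots,e_k$. If $E$ prescribes a multiple of $e_j$ digits in each coordinate $j$, then each aligned block of $1/|E|$ consecutive points has exactly one point in $E$ (\citealp[Theorem~1]{tezuka2013}; see \citealp[Section~2.3]{suzuki2026}). Rounding the numbers of digits up gives \eqref{B1}, and rounding them down gives \eqref{B2}, with $\tau=q_0^{\sum_j(e_j-1)}$.

We consider two scrambles, applied independently to each coordinate and to all digits. The \emph{nested} scramble \citep{owen1995} attaches an independent uniform permutation to each finite string of digits, and transforms each digit by the permutation attached to the digits before it. The \emph{linear} scramble \citep{matousek1998}, which we take in base~2, maps a digit string $a_j$ to $L_ja_j\oplus d_j$. Here $\oplus$ is digitwise addition modulo~2 and $L_j$ is lower triangular with unit diagonal. The entries of $d_j$, and those of $L_j$ below the diagonal, are independent fair bits. Up to finite precision, this is the scramble of \texttt{scipy.stats.qmc.Sobol}.

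\subsection{Pinned inputs}

The points of a net repel each other when they are close in several coordinates at once. Two points in the same cell are close in $x_i$. What matters is whether having nearly equal outputs makes them close in a second coordinate.

Let $\nu_j(\cdot\mid U,V)$ be the conditional law of $x_j$ given $(U,V)$. We call $z\in\Omega_a$ \emph{pinned} if $\nu_j(\{x_j\}\mid U,V)>0$ for some $j\ne i$, and define
\[
\pi_i=\mu\{z\in\Omega_a: z\text{ is pinned}\}.
\]
A \emph{smooth box} is an open box on which $f$ is $C^1$ and each partial derivative vanishes either everywhere or nowhere. We call $f$ \emph{piecewise smooth} if almost every point lies in a smooth box. This includes every function that is real analytic on an open set of full measure, so jumps, kinks and discrete inputs are allowed. For $j\ne i$, let $D_j$ be the union of the smooth boxes on which $\partial_jf\neq0$ and $\partial_lf=0$ for all $l\notin\{i,j\}$.

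\begin{proposition}[pinned mass]\label{prop:pinned}
If $f$ is piecewise smooth, then $\pi_i=\sum_{j\ne i}|D_j|$.
\end{proposition}

\subsection{What the statistics estimate under each design}

\begin{theorem}[SRS and LHS]\label{thm:lhs}
Under SRS or LHS, for every Borel $f$ and every $\eps>0$ there is $\eta>0$ such that
\[
\Pr\big(|\hat S-S_\infty|>\eps\big)\le e^{-\eta N}\quad\text{for all large }N.
\]
Hence $\hat S\to S_\infty$ almost surely. The same holds if ties are broken by order of appearance. It also holds for a design selected by any rule from $e^{o(N)}$ such samples, and so for maximin LHS.
\end{theorem}

Under SRS this strengthens Theorem~1 of \citet{lopiano2026} in three ways. The copula is arbitrary, convergence is almost sure also with ties, and the exponential bound is centred at the limit rather than at a conditional mean.

\begin{theorem}[nested scrambling]\label{thm:nested}
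Under nested scrambling of balanced point sets, for every Borel $f$ and every $\eps>0$,
\[
\Pr\big(|\hat S-S_\infty|>9\lambda\pi_i+\eps\big)\to0 .
\]
In particular, $\hat S\to S_\infty$ in probability if $\pi_i=0$. If $f$ is piecewise smooth and the designs are the initial segments of one scrambled sequence, then $\limsup|\hat S-S_\infty|\le9\lambda\pi_i$ almost surely.
\end{theorem}

The sample size need not be a power of the base.

\begin{theorem}[converse]\label{thm:converse}
Let $f$ be piecewise smooth, let $Y$ have no atoms, and suppose that $c\in L^2$, $\theta_f>1/4$ and $\pi_i>0$. Under nested or linear scrambling of balanced point sets, there are $\eta,\lambda_0>0$ such that
\[
\limsup\E\hat S\le S_\infty-\eta\lambda^2\quad\text{whenever }\lambda<\lambda_0 .
\]
\end{theorem}

Under the smoothness and integrability assumptions of Theorem~\ref{thm:converse}, nested scrambling therefore reproduces the SRS limit for every $\lambda$ if and only if $\pi_i=0$.

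\begin{theorem}[linear scrambling]\label{thm:linear}
Let $f$ be piecewise smooth, and suppose that $\partial_lf\,\partial_{l'}f\neq0$ almost everywhere for two distinct inputs $l,l'\ne i$. For the first $N$ points of a linearly scrambled Sobol' sequence, $\hat S\to S_\infty$ in probability.
\end{theorem}

This case needs a separate argument, because a linearly scrambled net contains the digitwise sum of any three of its points. We show that the level sets of a smooth model almost never share this additive structure (Lemma~\ref{lem:xor}).

\section{Results}\label{results}

\subsection{Analytic models and benchmark functions}

Let $f$ be real analytic on $(0,1)^k$. If it depends on at least two inputs other than $X_i$, then $\pi_i=0$ and the SRS limits hold under both scrambles. If it depends on exactly one, then $\pi_i=1$, and Theorem~\ref{thm:converse} applies when $c\in L^2$ and $\theta_f>1/4$.

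The six benchmark functions of \citet{lopiano2026} are the Bratley--Fox, Bratley et al., Ishigami, Oakley--O'Hagan, Sobol' $G$ and Multiverse functions. Each is piecewise analytic and has at least three partial derivatives that are non-zero almost everywhere. For every input of these functions, the three designs of that study therefore give the same limit. In particular, the lowering of the statistic that they report for Sobol' points on the Bratley et al.\ and $G$ functions is a finite-sample effect.

\subsection{Two counterexamples}

Both examples use the default grid $s=\lceil\sqrt N\rceil$ and the input $i=1$, which does not enter the model. The SRS limits are then $e^{-1}$ and $h_1(1)>0$.

\begin{proposition}[counterexamples]\label{prop:examples}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item Let $f=x_2$, and apply either scramble to a $(0,m,2)$-net in base~2. Along even $m$, both statistics tend to $0$ in probability. Along odd $m$, $\liminf\E\Sun>0$. Thus $\Sun$ has no limit.
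\item Let $f=x_2\oplus x_3$, and take the first $N=4^n$ Sobol' points. Under nested scrambling, $\Sun\to e^{-1}$ in probability. Under linear scrambling, $\Pr(\eps<\Sun<1/2-\eps)\to0$ for every $\eps>0$.
\end{enumerate}
\end{proposition}

The two scrambles have the same law for pairs of points. Part~(b) therefore shows that variance formulas alone cannot determine the limit.

\section{Discussion and conclusions}\label{disc}

The target of the adjusted ersatz is the same under SRS and LHS for every model. For an analytic model it is also the same under scrambled Sobol' points, provided that two inputs other than the one under study affect the output. In these cases the properties of $\Psi_\lambda$ established by \citet{lopiano2026}, including its closeness to $\delta$ and its value under independence, carry over unchanged. With only one other active input, thresholds calibrated under SRS should not be applied to a scrambled net.

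Three questions remain. First, we give no rate for the bias, and no rate can be uniform over smooth models: $x_2+\eps x_3$ has $\pi_1=0$ for every $\eps\ne0$, but at fixed $N$ it behaves like $x_2$ as $\eps\to0$. Second, the converse is proved only for small $\lambda$, apart from Proposition~\ref{prop:examples}(a), and we do not describe the limit points when $\pi_i>0$. Third, under linear scrambling we obtain convergence in probability only.

\appendix
\section{Proofs}

We write $Z(A)$ for the number of $z_p$ in $A\subset\Omega$, and identify $B\subset[0,1)^k$ with $B\times[0,1]$. For $\K\subset\Omega$ and $Q\subset[0,1]^2$ we put $\K_Q=\K\cap\{(U,V)\in Q\}$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $N$ or on the cells considered. In all our designs, pairs of points have absolutely continuous laws, so the $V_p$ are almost surely distinct.

\subsection{Pairs of scrambled points}

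Given $\sigma\in[N^{-1/(4k)},1)$, let $r_j$ be the least integer with $q_j^{-r_j}\le\sigma$ for $j\ne i$, and with $q_i^{-r_i}\le\sigma/s$ for $j=i$. A \emph{strip}, or $j$-strip, is obtained by prescribing the first $r_j$ digits of $x_j$. Let $\mathcal G$ be generated by the part of the scramble that produces these digits.

Given $\mathcal G$, each point is uniform on a known intersection of $k$ strips, of volume $\gtrsim\sigma^k/s\gtrsim N^{-3/4}$. Scrambling preserves \eqref{B1}, so for all Borel $A$,
\begin{equation}\label{eq:intensity}
\E\{Z(A)\mid\mathcal G\}=N\mu(A)\{1+O(N^{-1/4})\}.
\end{equation}

\begin{lemma}\label{lem:pairs}
Apply either scramble to balanced point sets, and let $\rho(z,z')$ be the sum over $p\ne p'$ of the densities of $(z_p,z_{p'})$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item We have $\rho\le2^k(1+\tau^2)N^2$. Moreover, $\rho=0$ on pairs lying in an elementary box of volume less than $1/(\tau N)$, and $\rho=N^2\{1+o(1)\}$ uniformly on pairs that share no strip.
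\item For the nested scramble, let $\mathcal F_\ell$ be generated by the permutations acting on the first $\ell$ digits. The conditional version of $\rho$ given $\mathcal F_\ell$ is at most $q^{2\ell}\rho$, where $q=q_1\cdots q_k$.
\item Under \eqref{B1} alone, $\operatorname{Var}Z(A)\le2^{k+1}\tau N\mu(A)$. For a fixed $A$ that does not involve $w$, $\operatorname{Var}Z(A)=o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let two unscrambled points share exactly $\gamma_j$ leading digits in coordinate $j$. By \eqref{B2}, $\gamma_j<\infty$. After either scramble, their $j$th coordinates are uniform among pairs sharing exactly $\gamma_j$ digits. The density is $q_j^{\gamma_j+1}/(q_j-1)\in[1,2q_j^{\gamma_j}]$. So $\rho$ is the same for both scrambles.

Let $E$ be the smallest elementary box containing $\bm x$ and $\bm x'$. Then $\rho$ is at most $2^k/|E|$ times the number of ordered pairs of points lying in a common box of the shape of $E$. This number is zero if $N|E|<1/\tau$. Otherwise it is at most $N(N|E|+\tau)\le(1+\tau^2)N^2|E|$. Finally, points that share no strip are independent given $\mathcal G$, and \eqref{eq:intensity} applies.

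(b) If $\gamma_j<\ell$, the conditional density in coordinate $j$ is $q_j^{2\ell}$ on its support. Otherwise it is $q_j^\ell$ times the unconditional density on its support.

(c) Let $P_{\bm n}$ be the projection on the tensor Haar space of level $\bm n$. Its functions are constant on the boxes $E$ that prescribe $n_j$ digits in coordinate $j$, and its dimension is $d_{\bm n}\ge2^{-k}/|E|$. Let $\alpha$ be the counting measure of the unscrambled points. For $g\in L^2$, the variance formula of \citet{owen1997} reads
\[
\operatorname{Var}\sum_pg(\bm x^{(p)})=\sum_{\bm n\ne0}\|P_{\bm n}g\|^2\,\|P_{\bm n}\alpha\|^2/d_{\bm n};
\]
see \citet[Theorem~2.17]{suzuki2025} for mixed bases and both scrambles. By \eqref{B1},
\[
\|P_{\bm n}\alpha\|^2/d_{\bm n}\le2^k\sum_E(\#E-N|E|)^2\le2^k\tau\min(2N,\tau/|E|).
\]
Take $g(\bm x)=\int\mathbf 1_A(\bm x,w)\,\mathrm dw$. The $w_p$ add $N\int g(1-g)$ to the variance, which gives the first claim. Dominated convergence gives the second.
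\end{proof}

\subsection{Pinned inputs and Proposition~\ref{prop:pinned}}

\begin{proof}[Proof of Proposition~\ref{prop:pinned}]
Countably many smooth boxes cover almost all of the cube. Fix $j\ne i$ and such a box $B$.

Suppose that $\partial_lf\ne0$ on $B$ for some $l\notin\{i,j\}$. The law of $(U,x_j,Y)$ on $B$ has a Lebesgue density. It is then absolutely continuous with respect to the product of its marginals, and hence to $\mathrm du\,\mathrm dx_j\,\mathrm dF$. This last property also holds if $f$ is constant on $B$. In both cases $(U,x_j,V)$ has a Lebesgue density on $B$, because $V$ maps $\mathrm dF\,\mathrm dw$ to the uniform law.

If only $\partial_if$ is non-zero on $B$, then $(U,V)$ lies almost everywhere on a graph, so $\mu(B\cap\Omega_a)=0$. These cases show that
\begin{equation}\label{eq:ac}
(U,x_j,V)\text{ has a Lebesgue density }g_j\text{ on }\Omega_a\setminus D_j .
\end{equation}
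The set of $(u,x_j,v)$ with $\nu_j(\{x_j\}\mid u,v)>0$ is null by Fubini's theorem. So coordinate $j$ pins almost no point of $\Omega_a\setminus D_j$.

If $B\subset D_j$, the first argument shows that $(U,V)$ has a density on $B$, so $B\subset\Omega_a$ up to a null set. Also $x_j=\phi(U,V)$ on $B$ for a Borel function $\phi$. The event that $x_j=\phi(U,V)$ while $\nu_j(\{\phi(U,V)\}\mid U,V)=0$ has measure zero. Hence almost every point of $B$ is pinned. The sets $D_j$ are disjoint, and the formula follows.
\end{proof}

We record one more fact. If some partial derivative is non-zero on a smooth box $B$, a change of variables shows that $\mathrm dF$ dominates a positive multiple of Lebesgue measure near each point of the interval $f(B)$. Hence
\begin{equation}\label{eq:lip}
|y-y'|\lesssim|F(y)-F(y')|\quad\text{on compact subsets of }f(B).
\end{equation}

\begin{lemma}\label{lem:K}
For every $\eps>0$ there are a constant $K$, a Borel set $\K\subset\Omega_a$ with $\mu(\Omega_a\setminus\K)\le\pi_i+\eps$, and a non-decreasing function $\omega(t)\ge t$ with $\omega(0+)=0$, such that
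\[
\mu(\K_Q)\le K|Q|,\qquad\mu(\K_Q\cap\{x_j\in T\})\le K|Q|\,\omega(|T|)
\]
for all Borel $Q$, intervals $T$ and $j\ne i$. If $f$ is piecewise smooth, one can take $\omega(t)=t$.
\end{lemma}

\begin{proof}
At unpinned points of $\Omega_a$, $\nu_j([x_j-t,x_j+t]\mid U,V)\downarrow0$ as $t\downarrow0$. By Egorov's theorem, after removing a set of measure $\eps/2$ these quantities are bounded by a suitable $\omega(t)$. Remove also the points with $c(U,V)>K$, for large $K$, and call the rest $\K$. If a point of $\K$ has $(U,V)=(u,v)$ and $x_j\in T$, then $\nu_j(T\mid u,v)\le\omega(|T|)$. Integration over $Q$ gives the bounds.

For piecewise smooth $f$, use \eqref{eq:ac} instead. Let $\K$ be the part of $\Omega_a\setminus\bigcup_jD_j$ where $c$ and all the $g_j$ are at most $K$.
\end{proof}

\subsection{Grids with fixed columns}

Let $\J=(J_1,\dots,J_s)$ be a partition of $[0,1]$ into consecutive intervals, with irregularity $\iota(\J)=\sum_b\big||J_b|-1/s\big|$. Let $\J_0$ be the partition into equal intervals. Define $S(\J)$ like $\hat S$, but put $z_p$ in column $b$ when $V_p\in J_b$. Let $S_\K(\J)$ use only the points in $\K$.

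Occupying one more cell can only lower these statistics, and by at most $9/s^2$. Moving one point therefore changes them by at most $9/s^2$.

A \emph{window} is a $3\times3$ block of cells whose columns satisfy $\big|s|J_b|-1\big|\le\sqrt\iota$. At most $s\sqrt\iota$ columns violate this inequality. So if $\iota\to0$, all but $o(s^2)$ cells are centres of windows. The \emph{Poisson model} gives the cells $R$ independent Poisson counts with means $N\mu(\K_R)$. Let $H(Q)$ be the probability, in this model, that the statistic counts the centre of the window $Q$.

\begin{lemma}\label{lem:mean}
Let $\K\subset\Omega_a$ and $d=\mu(\Omega_a\setminus\K)$. Let $S_\infty^\K$ be $S_\infty$ with $c$ replaced by the density $c_\K$ of $(U,V)$ on $\K$. Consider deterministic partitions with $\iota(\J)\to0$, and designs with $\E Z(A)\le N\mu(A)\{1+o(1)\}$ uniformly in $A$. Then
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
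\item $0\le S_\infty^\K-S_\infty\le9\lambda d$, $S_\K(\J)\ge S(\J)$, and $\E\{S_\K(\J)-S(\J)\}\le9\lambda d+o(1)$;
\item $s^{-2}\sum_QH(Q)\to S_\infty^\K$, where the sum is over windows;
\item if the nine counts $Z(\K_R)$ of a window are within $o(1)$ of the Poisson model in total variation, uniformly over windows, then $|\E S(\J)-S_\infty|\le9\lambda d+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By coupling, $H$ is non-increasing and $1$-Lipschitz in each of the nine means. When all of them equal $\lambda t$, it is the integrand of $S_\infty$ at $t$. Since $c_\K\le c$ and $\iint(c-c_\K)=d$, the first claim of (a) follows.

The difference $S_\K-S$ is non-negative and at most $9/s^2$ times the number of cells holding a point outside $\K$. On average, $\Omega_a\setminus\K$ holds at most $Nd\{1+o(1)\}$ points. For the singular part, choose a compact $\Sigma'\subset\Sigma$ that carries all but $\eps$ of its mass. Apart from $o(s^2)$ exceptions, the cells meeting $\Sigma'$ have area at least $1/(2s^2)$ and lie in an $O(1/s)$-neighbourhood of $\Sigma'$. The area of this neighbourhood tends to zero, so there are $o(s^2)$ such cells. On average, at most $2N\eps$ points fall in $\Sigma\setminus\Sigma'$. Letting $\eps\to0$ proves (a).

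If $c_\K$ is continuous, (b) is the convergence of Riemann sums. Replacing $c_\K$ by a continuous $\tilde c\ge0$ changes both sides by $O(\|c_\K-\tilde c\|_1)$, which gives (b) in general. Under the hypothesis of (c), part (b) gives $\E S_\K(\J)\to S^\K_\infty$, and (a) concludes.
\end{proof}

The sequences of partitions and design laws in Lemma~\ref{lem:mean} are arbitrary. Its conclusions are therefore uniform over any family for which its hypotheses are uniform.

The next lemma compares rank columns with fixed ones. Let $F_N$ be the empirical distribution function of the $V_p$.

\begin{lemma}\label{lem:ranks}
Let $G$ be an increasing $2$-Lipschitz bijection of $[0,1]$, and let $\J_G$ have breakpoints $G^{-1}(b/s)$. Then
\[
|\hat S-S(\J_G)|\lesssim\big(s\|F_N-G\|_1+s/N\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\xi_p=(R_p-1)/N$. The Wasserstein-$1$ distance between the empirical law of the $G(V_p)$ and the uniform law is $\int|F_N-G|\,\mathrm dG$. Writing this distance through quantile functions gives
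\[
\frac1N\sum_p|G(V_p)-\xi_p|\le2\|F_N-G\|_1+\frac1N=:\Delta .
\]
A point changes column only if $s|G(V_p)-\xi_p|>\beta$ or $s\xi_p$ is within $\beta$ of an integer. The $\xi_p$ are equally spaced, so at most $Ns\Delta/\beta+(s+1)(2\beta N/s+1)$ points do so. Take $\beta=\sqrt{s\Delta}$.
\end{proof}

If $Y$ has no atoms, the sets $\{V\le v\}$ do not involve $w$. For scrambled balanced sets, Lemma~\ref{lem:pairs}(c) and dominated convergence then give $s^2\E\|F_N-\mathrm{id}\|_2^2\to0$. Hence, in this case,
\begin{equation}\label{eq:J0}
\E|\hat S-S(\J_0)|\to0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lhs}}

\emph{Means.} Let $\K=\Omega_a\cap\{c(U,V)\le K\}$ and $(N)_r=N(N-1)\cdots(N-r+1)$. Under SRS, the densities of the ordered $r$-tuples of points sum to $(N)_r$. Under LHS they sum to $(N)_r\{N^r/(N)_r\}^k$ where no two points share a stratum, and to zero elsewhere.

For a window $Q$ we have $\mu(\K_Q)\lesssim1/N$, and $\K_Q$ meets each stratum in measure $O(1/(sN))$. In coordinate $i$ this follows from $c\le K$. In the other coordinates it holds because $x_i$ is confined to three rows. The tuples in $\K_Q^r$ with a shared stratum thus have measure $O(N^{-r}/s)$.

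Every mixed factorial moment of the nine counts is therefore within $o(1)$ of its Poisson value, uniformly in $Q$. The means are bounded, so the method of moments, applied along subsequences on which they converge, gives the hypothesis of Lemma~\ref{lem:mean}(c). Letting $K\to\infty$, we find $\E S(\J)\to S_\infty$ whenever $\iota(\J)\to0$. So there is $\eps'>0$ such that, for all large $N$,
\begin{equation}\label{eq:bias}
|\E S(\J)-S_\infty|\le\eps/3\quad\text{whenever }\iota(\J)\le4\eps'.
\end{equation}

\emph{Concentration.} Consider a function of the sample that changes by $O(1/N)$ when one point moves. It deviates from its mean by a fixed amount with probability exponentially small in $N$ \citep{mcdiarmid1989}. For LHS, reveal the permutations entry by entry, and then the independent variables. Two values of an entry are coupled by a transposition, which moves two points, so Azuma's inequality applies.

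\emph{Ranks.} Cut the $v$-axis into $M=\lceil N^{3/4}\rceil$ equal bins, and let $\Delta$ be the sum over bins of $|\text{count}/N-1/M|$. The formula above with $r=2$ shows that each count has variance $O(N/M)$. So $\E\Delta\to0$, and $\Pr(\Delta>\eps')$ is exponentially small.

For $b<s$, take the largest $V_p$ in the first $b$ rank columns and round it up to a multiple of $1/M$. These breakpoints define a partition $\hat\J$. Only points in $s-1$ bins change column, and there are at most $N(s/M+\Delta)$ of them. Each rank column holds $N/s+O(1)$ points. Hence
\[
|\hat S-S(\hat\J)|\lesssim s/M+\Delta,\qquad\iota(\hat\J)\le3\Delta+o(1).
\]
There are at most $(M+1)^s=e^{o(N)}$ possible partitions $\hat\J$. A union bound over them, with \eqref{eq:bias} and $\eps'$ small, proves the exponential bound. Another union bound handles selection from $e^{o(N)}$ samples, and the Borel--Cantelli lemma gives almost sure convergence.

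Finally, both designs are exchangeable. Sorting the sample by $w_p$ shows that the two ways of breaking ties give $\hat S$ the same law. \qed

\subsection{Proof of Theorem~\ref{thm:nested}}

Take $\K$ and $\omega$ from Lemma~\ref{lem:K}, and $\sigma=N^{-1/(4k)}$. Let $\ell$ be the largest integer with $q^{2\ell}\le\omega(\sigma)^{-1/2}$. Then $\ell\to\infty$. Since $\omega(\sigma)\ge\sigma$, we have $\mathcal F_\ell\subset\mathcal G$ and $2^\ell\le\sqrt N$.

\emph{Poisson approximation.} We use Theorem~2 of \citet{arratia1989}. Suppose that each indicator $I_\alpha$ of a finite family is independent of the collection of those outside a neighbourhood of $\alpha$. Then the family is within $4(b_1+b_2)$, in total variation, of independent Poisson variables with the same means. Here $b_1$ is the sum of $\E I_\alpha\,\E I_\beta$ over neighbouring pairs, including $\alpha=\beta$, and $b_2$ is the sum of $\E I_\alpha I_\beta$ over distinct neighbours.

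Condition on $\mathcal G$ and apply this to the indicators of $z_p\in\K_R$, where $R$ runs over the cells of a window $Q$. Two indicators are neighbours if their points coincide or share a strip. The independence condition holds because $z_p$ then depends only on $w_p$ and on the permutations acting inside its own $k$ strips. Summing over strips $T$, and using \eqref{eq:intensity} and Lemmas~\ref{lem:pairs} and~\ref{lem:K}, we get
\[
\E(b_1+b_2\mid\mathcal F_\ell)\lesssim q^{2\ell}N^2\sum_T\mu(\K_Q\cap T)^2\lesssim q^{2\ell}\omega(\sigma)\le\omega(\sigma)^{1/2}.
\]
By \eqref{eq:intensity}, the conditional means are within $o(1)$ of those of the Poisson model. Lemma~\ref{lem:mean}(c) thus applies to the conditional law given $\mathcal F_\ell$, uniformly in the conditioning. Whenever $\iota(\J)\to0$,
\[
\big|\E\{S(\J)\mid\mathcal F_\ell\}-S_\infty\big|\le9\lambda(\pi_i+\eps)+o(1).
\]

\emph{Concentration.} Put $m=\lceil\log_2N\rceil$. Given $\mathcal F_\ell$, the sample is a function of the following independent variables: the $w_p$; the permutations attached to strings of length $r\in[\ell,m)$; and, for each string of length $m$, the collection of permutations attached to it and to its extensions.

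A variable attached to a string of length $r$ moves only the points that begin with this string. For a given coordinate and length, these numbers of points sum to $N$, and each is at most $N2^{-r}+\tau$. The sum of their squares over all variables is $O(N^22^{-\ell}+N\log N)=O(N^22^{-\ell})$. The bounded differences inequality gives, for some $\eta>0$ and all large $N$,
\begin{equation}\label{eq:conc}
\Pr\big\{|S(\J)-S_\infty|>9\lambda(\pi_i+\eps)+\eps\big\}\le2\exp(-\eta2^\ell).
\end{equation}

\emph{Ranks.} Take integers $M\to\infty$ with $M^2\le2^\ell$. For a function $e$, let $\tilde e$ be its linear interpolant at the knots $a/M$, and define a seminorm by
\[
\|e\|_*^2=M^{1/2}\|e-\tilde e\|_2^2+M^{-3/2}\sum_{a=0}^Me(a/M)^2 .
\]
Let $e_N=N(F_N-\mathrm{id})$. Each value of $e_N-\tilde e_N$ is, up to signs, a convex combination of two centred counts of sets of measure at most $1/M$. By Lemma~\ref{lem:pairs}(c),
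\begin{equation}\label{eq:star}
\E\|e_N\|_*^2\lesssim NM^{-1/2}.
\end{equation}
So the event $\|e_N\|_*^2\le N$ has probability tending to one.

Let $G$ be linear between the knots, where $G-\mathrm{id}$ equals $F_N-\mathrm{id}$ rounded towards zero to a multiple of $1/(Ms)$. On the event above, $s\|F_N-G\|_1\lesssim M^{-1/4}$. Each knot value has $O(M^{7/4})$ possibilities, and the slopes are $1+O(M^{7/4}/s)=1+o(1)$. So $\J_G$ belongs to a deterministic family of $e^{O(M\log M)}$ partitions whose irregularity tends to zero uniformly. Since $M\log M=o(2^\ell)$, a union bound in \eqref{eq:conc} and Lemma~\ref{lem:ranks} prove the first assertion, $\eps$ being arbitrary.

\emph{Almost sure convergence.} If $f$ is piecewise smooth, then $\omega(t)=t$ and $2^\ell$ is at least a positive power of $N$. For $2^{m-1}<N\le2^m$ take $M=m^8$. The union bound above is then summable in $N$.

Every block of consecutive points satisfies \eqref{B1} with $2\tau$. So \eqref{eq:star} holds for a block, with its length in place of $N$. As in the Rademacher--Menshov inequality, write $e_N$ as a sum over at most $m+1$ dyadic blocks. The Cauchy--Schwarz inequality gives
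\[
\E\max_{N\le2^m}\|e_N\|_*^2\lesssim m^2\,2^mM^{-1/2}=2^m/m^2 .
\]
By the Borel--Cantelli lemma, almost surely $\|e_N\|_*^2\le N$ for all large $N$. The second assertion follows. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

By \eqref{eq:J0} we may use $\J_0$. Take $\sigma=N^{-1/(4k)}$. Let $m_s$ be the measure $s^2\mu\otimes\mu$ restricted to pairs of points of $\Omega_a$ in the same cell. Its total mass is at most $\|c\|_2^2$.

For $A\subset\Omega_a$, the Cauchy--Schwarz inequality gives $m_s(A\times\Omega)\le\|c_A\|_2\|c\|_2$, and $\|c_A\|_2^2\le\int_Ac(U,V)\,\mathrm d\mu$. Discarding a set of points of small measure therefore discards a small $m_s$-mass of pairs, uniformly in $s$.

By Proposition~\ref{prop:pinned}, there is a compact cube $B_0$ inside a smooth box of some $D_j$. The Cauchy--Schwarz inequality gives $m_s(B_0^2)\ge\beta:=|B_0|^2>0$.

Fix $\eps>0$. We claim that, for small $\lambda$ and large $N$, outside a set of pairs of $m_s$-mass at most $\eps$,
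\begin{equation}\label{eq:claim}
\rho\le N^2\{1+o(1)\},\qquad\text{and}\qquad\rho=0\ \text{ on }B_0^2 .
\end{equation}
Choose finitely many compact cubes $B$, including $B_0$, that cover $\bigcup_jD_j$ up to a set of small measure, each inside a smooth box of some $D_j$. On such a cube $x_j=\phi_B(U,V)$. By the implicit function theorem and \eqref{eq:lip}, $\phi_B$ is Lipschitz near the image of $B$. So there is $\Lambda\ge1$, independent of $\lambda$, such that for large $s$,
\begin{equation}\label{eq:sheet}
|x_j'-\phi_B(U(z),V(z))|\le\Lambda/s\quad\text{if $z'\in B$ and $z$ is in the cell of $z'$}.
\end{equation}
We discard three sets of points.
\begin{enumerate}[label=\arabic*.,leftmargin=*,itemsep=1pt]
\item The uncovered points of $\bigcup_jD_j$, the points with $c>K$, and for each $j$ the points outside $D_j$ with $g_j>K$. This set is small for large $K$.
\item The points with $0<|x_j-\phi_B(U,V)|\le\sigma+\Lambda/s$ for one of the cubes $B\subset D_j$. Their measure tends to zero.
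\item Cut each axis into elementary intervals of the largest length below $(\tau N)^{-1/2}$, and discard the points with a coordinate within $\Lambda/s$ of an endpoint. Their measure is at most $2kq\Lambda\sqrt{\tau N}/s$, which is small when $\lambda$ is small.
\end{enumerate}

Consider a remaining pair in one cell. If $|x_j-x_j'|\le\Lambda/s$ for some $j\ne i$, then by item~3 the pair lies in an elementary box of volume less than $1/(\tau N)$, so $\rho=0$. By \eqref{eq:sheet} this covers the pairs in $B_0^2$. By \eqref{eq:sheet} and item~2, it also covers the pairs in $D_j^2$ that share a $j$-strip. By item~1, the other remaining pairs that share a strip have $m_s$-mass $O(K\sigma)\to0$. For pairs that share no strip, Lemma~\ref{lem:pairs}(a) applies. This proves \eqref{eq:claim}.

Apply the inequality $\mathbf 1[n=0]\le1-n+n(n-1)/2$ to the number of points of $\Omega_a$ in each cell. With \eqref{eq:claim} and the global bound on $\rho$, this gives
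\[
\limsup\E\Sun\le1-\lambda\|c\|_1+\frac{\lambda^2}2\big\{\|c\|_2^2-\beta+2^k(1+\tau^2)\eps\big\}.
\]
By dominated convergence, $\Phi_\lambda=1-\lambda\|c\|_1+\lambda^2\|c\|_2^2/2+o(\lambda^2)$ as $\lambda\to0$. A small $\eps$ proves the theorem for $\Sun$.

If $\theta_f>1/4$, filling an interior cell requires at least three occupied neighbours. So $0\le e^{-\lambda t}-h_\lambda(t)\le\min\{1,56(\lambda t)^3\}$, and $\Phi_\lambda-\Psi_\lambda=o(\lambda^2)$ because $c\in L^2$. Since $\Sadj\le\Sun$, the theorem holds for $\Sadj$ as well. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Here $Y$ has a density and $\mu(\Omega_a)=1$, and by \eqref{eq:J0} we may use $\J_0$. Let $\K$ be a finite union of compact cubes, each inside a smooth box. Its measure can be made arbitrarily close to one. By Lemma~\ref{lem:mean}(a), it suffices to prove that $S_\K(\J_0)\to S_\infty^\K$ in probability. By \eqref{eq:lip}, for every interval $J$,
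\begin{equation}\label{eq:line}
\text{$\K\cap\{V\in J\}$ meets each line parallel to axis $l$ or $l'$ in length $O(|J|)$.}
\end{equation}

Choose two windows $Q,Q'$ independently and uniformly, and let $A=\K_{Q\cup Q'}$. Then $\mu(A)\lesssim1/N$. We show that for each $r$, on average over the windows,
\begin{equation}\label{eq:moments}
\max_{A'}\big|\E(Z(A'))_r-\{N\mu(A')\}^r\big|\to0,
\end{equation}
where $A'=\K_R$ and $R$ runs over the unions of cells of $Q\cup Q'$.

This suffices. The Bonferroni inequalities turn \eqref{eq:moments} into $\Pr\{Z(A')=0\}-e^{-N\mu(A')}\to0$ in the same sense. By inclusion--exclusion, these probabilities determine the joint law of the occupancy patterns of the two windows. The windows are disjoint with probability tending to one. Lemma~\ref{lem:mean}(b) then shows that the first two moments of $S_\K(\J_0)$ tend to $S^\K_\infty$ and $(S^\K_\infty)^2$.

\emph{Free tuples.} Take $\sigma=1/\log N$. Call a tuple of points \emph{free} if, in each coordinate $j$, its strings of $r_j$ leading digits are affinely independent over $\mathbb F_2$. The scramble preserves this property.

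Each scrambled digit is the original digit plus an independent, uniformly random affine function of the preceding original digits. Given $\mathcal G$, the points of a free tuple are therefore independent. By \eqref{eq:intensity}, the densities of the ordered $r$-tuples sum to $N^r\{1+o(1)\}$ on the set of free tuples. By \eqref{eq:line}, $A$ meets each strip in measure $O(\sigma/N)$, so the non-free part of $A^r$ has measure $O(\sigma N^{-r})$. Free tuples thus contribute $\{N\mu(A')\}^r+o(1)$ to $\E(Z(A'))_r$. It remains to show that the expected number of non-free tuples in $A$ tends to zero on average.

\emph{Adding one point.} Condition on the scramble of coordinate $i$. Let $I$ be the union of the $O(1)$ dyadic intervals of length in $[1/s,2/s)$ that meet the rows of the windows. Let $\mathcal P=\{p:x_i^{(p)}\in I\}$, so that $|\mathcal P|\lesssim s$.

Given $p_1,\dots,p_{r-1}$, a \emph{combination} is the $\oplus$-sum of an odd number of these points. Let $\gamma_j(p)$ be the largest number of leading digits that point $p$ shares with a combination in coordinate $j$, with $\gamma_j=0$ if $r=1$. It does not depend on the scramble. Put $\gamma=\min(\gamma_l,\gamma_{l'})$.

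For $j\ne i$, given the earlier points and the other coordinates, the digits of $x_j^{(p)}$ after position $\gamma_j+1$ are independent fair bits. By \eqref{eq:line}, the conditional probability that $z_p\in A$ is $O(\min\{1,2^{\gamma(p)}/s\})$. By \eqref{B1},
\[
\#\{p\in\mathcal P:\gamma(p)\ge n\}\lesssim s4^{-n}+1 .
\]
These conditional probabilities therefore sum to $O(1)$ over $p$. So each further point multiplies an expected number of tuples in $A$ by a bounded factor.

It thus suffices to treat non-free tuples $(p_1,\dots,p_r)$ whose first $r-1$ points are free. Then $p_r$ shares a strip with a combination, which leaves $O(\sigma s)$ candidates in $\mathcal P$. Let $n_0=\lceil\frac34\log_2s\rceil$. The candidates with $\gamma<n_0$ contribute
\[
\lesssim\sum_{n<n_0}\min(\sigma s,\,s4^{-n}+1)\,2^n/s\lesssim\sqrt\sigma+s^{-1/4}\to0 .
\]
Otherwise $p_r$ shares $n_0$ digits with a combination in coordinate $l$, and with a combination in coordinate $l'$. Let $O,O'\subset\{1,\dots,r-1\}$ be their index sets. If $O=O'$, let $\bm e$ be the $\oplus$-sum of the unscrambled points $p_r$ and $p_b$, $b\in O$. There are three cases.

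\emph{Case 1: $O\ne O'$.} By symmetry, let $b\in O'\setminus O$. Choose the points other than $p_r$ and $p_b$, then $p_r$, and then $p_b$. Each of the last two has $n_0$ prescribed digits in one coordinate, and hence $O(s^{1/4})$ possible values. This gives $O(s^{r-3/2})$ tuples. The first $r-1$ points are free, so they all fall in $A$ with probability $O((\sigma s)^{1-r})$. The contribution is $O(s^{-1/2}\sigma^{1-r})\to0$.

\emph{Case 2: $O=O'$ and $\bm e\ne0$.} The first $2^m$ Sobol' points, $m=\lceil\log_2N\rceil$, form a group under $\oplus$. So $\bm e$ is one of them, and its coordinates $l$ and $l'$ begin with $n_0$ zeros. Apply \eqref{B1} and \eqref{B2} to boxes containing the origin. They show that $O(s^{1/2}2^{-n})$ such $\bm e$ have exactly $n$ leading zeros in coordinate $i$, and that $n\lesssim\log s$.

For such an $\bm e$, $L_ie_i$ is uniform on an interval of length $2^{-n-1}$. If the tuple lies in $\mathcal P$, then $L_ie_i$ lies in the group generated by $I$ under $\oplus$, which has measure $O(1/s)$. The probability that this happens for some $\bm e$ is $O(s^{-1/2}\log s)$. This event depends only on $L_i$, and the conditional expected number of tuples is bounded. So the contribution tends to zero.

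\emph{Case 3: $O=O'$ and $\bm e=0$.} Then $n=|O|\ge3$, and the scrambled point $p_r$ is the $\oplus$-sum of a free $n$-tuple. The contribution is at most a constant times
\begin{equation}\label{eq:energy}
N^n\,\mu^{\otimes n}\{\bm x^1,\dots,\bm x^n\in A:\ \bm x^0:=\bm x^1\oplus\dots\oplus\bm x^n\in A\}.
\end{equation}
Assign to each $\bm x^b$, $0\le b\le n$, a cube of $\K$ and one of the two windows. There are finitely many assignments, and by symmetry we may assign $Q$ to $\bm x^0$.

Write $\bm t=(x_j)_{j\ne i,l}$. On the smooth box around the $b$th cube, the equation $f=y$ has the solution $x_l=\phi_b(x_i,y,\bm t)$. Here $\phi_b$ is $C^1$ on an open set, with $\partial_y\phi_b\ne0$ and $\partial_{l'}\phi_b\ne0$. For fixed $\bm t^b$, the pair $(x_i^b,x_l^b)$ ranges over an area $O(1/N)$, by \eqref{eq:line}. So the part of \eqref{eq:energy} with this assignment is at most a constant times the volume of the set of $(\bm t^1,\dots,\bm t^n)$ for which such points exist.

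Generate the windows as those centred at the cells of independent uniform points $(u,v)$ and $(u',v')$, ignoring border cells. Put $y=F^{-1}(v)$ and $y'=F^{-1}(v')$. With uniform $\bm t^b$, the vector $\vartheta=(u,y,u',y',\bm t^1,\dots,\bm t^n)$ has a density. Let $\bm t^0=\bm t^1\oplus\dots\oplus\bm t^n$. Let $\zeta_b(\vartheta)$ be $\phi_b(u,y,\bm t^b)$ or $\phi_b(u',y',\bm t^b)$, according to the assigned window.

Since $\partial_{l'}\phi_b\ne0$, the map $\vartheta\mapsto(\zeta_1,\dots,\zeta_n)$ is a submersion on its domain. So almost everywhere none of these $n$ values is a dyadic rational, and $\oplus$ is continuous at them. Almost surely, $y$ and $y'$ are also the only preimages of $v$ and $v'$ under $F$.

Suppose that points as above exist for infinitely many $N$. By compactness of the cubes, all the $\zeta_b(\vartheta)$ are then defined, and $x_l^b\to\zeta_b(\vartheta)$ along these $N$. Hence
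\begin{equation}\label{eq:xor}
\zeta_0(\vartheta)=\zeta_1(\vartheta)\oplus\dots\oplus\zeta_n(\vartheta).
\end{equation}
By Lemma~\ref{lem:xor} below, this has probability zero. Dominated convergence shows that \eqref{eq:energy} tends to zero on average. This proves \eqref{eq:moments}, and with it the theorem. \qed

\begin{lemma}\label{lem:xor}
The solutions $\vartheta$ of \eqref{eq:xor} form a Lebesgue null set.
\end{lemma}

\begin{proof}
Suppose not, and let $\vartheta$ be uniform on a bounded set of solutions of positive measure. Put $\beta_b=\partial\zeta_b/\partial y$, so that $\beta_0\ne0$. Fix $\alpha>0$, replace $y$ by $y+\alpha2^{-m}$, and let $m\to\infty$. By continuity of translation in $L^1$, the new point solves \eqref{eq:xor} with probability tending to one. The quantity $2^m\zeta_b$ changes by $\alpha\beta_b+o(1)$.

A submersion maps absolutely continuous measures to absolutely continuous measures. By the Riemann--Lebesgue lemma, for every bounded measurable $g$ and every non-zero $\bm a\in\mathbb Z^n$,
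\[
\E\Big[g(\vartheta)\exp\Big(2\pi\mathrm i\,2^m\sum_{b=1}^na_b\zeta_b\Big)\Big]\to0 .
\]
So $(2^m\zeta_1,\dots,2^m\zeta_n)$ modulo~1 converges in law, jointly with $\bm\beta$, to a uniform vector $\bm\xi$ independent of $\bm\beta$.

Multiplication by $2^m$ modulo~1 commutes with $\oplus$, which is continuous almost everywhere. Comparing \eqref{eq:xor} at the two points and passing to the limit gives, almost surely,
\begin{equation}\label{eq:limitxor}
\bigoplus_{b=1}^n(\xi_b+\alpha\beta_b)=\Big(\bigoplus_{b=1}^n\xi_b\Big)+\alpha\beta_0,
\end{equation}
where ordinary sums are taken modulo~1. By Fubini's theorem we can fix $\alpha$ and $\bm\beta$ such that \eqref{eq:limitxor} holds for almost every $\bm\xi$ and every non-zero $\alpha\beta_b$ is irrational.

If $\beta_1=\dots=\beta_n=0$, then $\alpha\beta_0$ is an integer, which is impossible. So let $\beta_1\ne0$, say. Fix $\xi_2,\dots,\xi_n$ such that \eqref{eq:limitxor} holds for almost every $\xi_1$, and such that $\chi=\bigoplus_{b\ge2}(\xi_b+\alpha\beta_b)$ is neither $0$ nor $1/2$ modulo~1.

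Let $\xi_1$ tend to $-\alpha\beta_1$. The left side of \eqref{eq:limitxor} tends to $\chi$ from above and to $1-\chi$ from below, and these differ modulo~1. The right side is continuous at this irrational point. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

In both parts $V=Y$, and by \eqref{eq:J0} we may use $\J_0$.

(a) For even $m$, every cell is an elementary box of volume $1/N$, up to its boundary. It holds one point, so $S(\J_0)=0$.

For odd $m$, each dyadic square of side $\sqrt{2/N}$ holds two points. They lie in opposite quadrants, each diagonal has probability $1/2$, and given the diagonal they are independent and uniform in their quadrants. At most $s/\sqrt2$ rows, and as many columns, are cut by the sides of these squares. So a fraction at least $(1-2^{-1/2})^2$ of the cells lies inside one square.

The side of a cell is at most $\sqrt2$ times the side of a quadrant. On each axis, such a cell therefore covers at most a fraction $2^{-1/2}$ of one of the two halves of the square. On one of the two diagonals, it then covers at most this fraction of both quadrants. Hence $\liminf\E\Sun\ge(1-2^{-1/2})^4/2$.

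(b) For $j=2,3$, the triple $(X_1,X_j,Y)$ is uniform on the cube. So $c=1$ and $\pi_1=0$, and Theorem~\ref{thm:nested} gives the first claim. Under linear scrambling, the first $n$ digits of $x_1$ and of $x_2\oplus x_3$ are affine functions of the binary digits of the index of the point. The occupied cells therefore form an affine subspace of $\mathbb F_2^{2n}$. The fraction of empty cells is then either $0$ or at least $1/2$. \qed

\begin{thebibliography}{99}

\bibitem[Arratia et al.(1989)]{arratia1989}
Arratia, R., Goldstein, L., Gordon, L., 1989. Two moments suffice for Poisson approximations: the Chen--Stein method. Ann. Probab. 17, 9--25.

\bibitem[Borgonovo(2007)]{borgonovo2007}
Borgonovo, E., 2007. A new uncertainty importance measure. Reliab. Eng. Syst. Saf. 92, 771--784.

\bibitem[Lo Piano et al.(2026)]{lopiano2026}
Lo Piano, S., Lachi, A., Sheikholeslami, R., Puy, A., Roy, P.T., Saltelli, A., 2026. An adjusted ersatz discrepancy for global sensitivity analysis: theory and benchmarks. arXiv:2607.28252.

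\bibitem[Matou\v{s}ek(1998)]{matousek1998}
Matou\v{s}ek, J., 1998. On the $L_2$-discrepancy for anchored boxes. J. Complexity 14, 527--556.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C., 1989. On the method of bounded differences. In: Surveys in Combinatorics, 1989. Cambridge University Press, pp. 148--188.

\bibitem[McKay et al.(1979)]{mckay1979}
McKay, M.D., Beckman, R.J., Conover, W.J., 1979. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. Technometrics 21, 239--245.

\bibitem[Owen(1995)]{owen1995}
Owen, A.B., 1995. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing. Springer, pp. 299--317.

\bibitem[Owen(1997)]{owen1997}
Owen, A.B., 1997. Monte Carlo variance of scrambled net quadrature. SIAM J. Numer. Anal. 34, 1884--1910.

\bibitem[Puy et al.(2024)]{puy2024}
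Puy, A., Roy, P.T., Saltelli, A., 2024. Discrepancy measures for global sensitivity analysis. Technometrics 66.

\bibitem[R\"uschendorf(2009)]{ruschendorf2009}
R\"uschendorf, L., 2009. On the distributional transform, Sklar's theorem, and the empirical copula process. J. Statist. Plann. Inference 139, 3921--3927.

\bibitem[Suzuki(2025)]{suzuki2025}
Suzuki, K., 2025. Coarse scrambling for Sobol' and Niederreiter sequences. arXiv:2510.02111.

\bibitem[Suzuki(2026)]{suzuki2026}
Suzuki, K., 2026. Separation properties of scrambled digital nets and related random point sets. arXiv:2607.29063.

\bibitem[Tezuka(2013)]{tezuka2013}
Tezuka, S., 2013. On the discrepancy of generalized Niederreiter sequences. J. Complexity 29, 240--247.

\bibitem[Wiart et al.(2021)]{wiart2021}
Wiart, J., Lemieux, C., Dong, G.Y., 2021. On the dependence structure and quality of scrambled $(t,m,s)$-nets. Monte Carlo Methods Appl. 27, 1--26.

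\bibitem[Yang et al.(2025)]{yang2025}
Yang, X., Azadkia, M., Wang, T., 2025. Coverage correlation: detecting singular dependencies between random variables. arXiv:2508.06402.

\end{thebibliography}
\end{document}
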